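# Limiting subdifferentials of parametric integrals: a sharp Leibniz rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limiting subdifferential of $G(x)=\int f(Ax+y)\,d\nu(y)$, where $f$ is Lipschitz, $A$ is a bounded linear operator between separable Hilbert spaces, and $\nu$ is any finite Borel measure. This class contains all integrals $\int g(x,t)\,d\mu(t)$ with $g$ Lipschitz on $\mathbb R^n\times\mathbb R^d$ and $\mu$ finite. We refine Clarke's Leibniz rule by showing that only one affine slice of each Clarke subdifferential of $f$ contributes to the integral. Given $A$, $\nu$ and a convex body $K$, the refined rule is an equality at every $x$ for a residual set of the functions $f$ with subgradients in $K$. For Lipschitz $g$ and absolutely continuous $\mu$, every continuum inside the new bound is the limiting subdifferential produced by some integrand with the same values and, almost everywhere, the same Clarke subdifferentials over the reference point. We also determine the measures for which $\partial G(x)$ is a singleton for every Lipschitz $f$.

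*Keywords:* Integral functional; Limiting subdifferential; Aumann integral; Leibniz rule; Decomposability bundle

## 1. Introduction

Differentiation under the integral sign is one of the basic operations of nonsmooth analysis. Consider

$$G(x)=\int_\Omega g(x,t)\,d\mu(t),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $g(\cdot,t)$ is Lipschitz with an integrable constant. Clarke's rule [7, Theorem 2.7.2] bounds the limiting subdifferential $\partial G$ and the Clarke subdifferential $\partial_CG$ by an Aumann integral:

$$\partial G(x)\subset\partial_CG(x)\subset\int_\Omega\partial_Cg(\cdot,t)(x)\,d\mu(t). \tag{1.2}$$

Versions with limiting subgradients under the integral, in infinite dimensions, or for non-Lipschitz and set-valued integrands are given in [8,15–17]. For Lipschitz integrands on $\mathbb R^n$ and nonatomic $\mu$, integrating the limiting subdifferentials gives the same set as (1.2), by Lyapunov's theorem. Equality holds for Clarke regular integrands. For the different problem of functionals on Lebesgue spaces, exact formulae are known; see [12] and its references.

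Chieu [6] recorded Mordukhovich's question of finding formulae for $\partial G$, and answered it for several classes of indefinite integrals. He also proved, for Lipschitz $f$, the Newton–Leibniz inclusion

$$f(b)-f(a)\in\int_a^b\partial f(t)\,dt, \tag{1.3}$$

whose right-hand side is a singleton only when $f$ is strictly differentiable almost everywhere. Our starting point is that (1.3) is the rule (1.2) for $G(x)=\int_a^bf(x+t)\,dt$, and that this $G$ is always $C^1$. Thus (1.2) misses the smoothing caused by integration in $t$. We determine this smoothing for every finite measure.

Let $X,Y$ be separable Hilbert spaces, $A:X\to Y$ a bounded linear operator, and $\nu$ a finite Borel measure on $Y$. For Lipschitz $f:Y\to\mathbb R$ put

$$G_f(x)=\int_Y\big[f(Ax+y)-f(y)\big]\,d\nu(y),\qquad f_x=f(Ax+\cdot). \tag{1.4}$$

The subtracted term only ensures convergence. A jointly Lipschitz integrand in (1.1) corresponds to $f=g$, $Ax=(x,0)$ and $\nu=\delta_0\otimes\mu$. In fact every functional covered by (1.2) is locally of the form (1.4), up to a constant (Remark 2.1).

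The measure $\nu$ has tangent spaces $V(y)$, and $f_x$ has a tangential gradient $\nabla_\nu f_x(y)\in V(y)$. In the first part of the paper we prove that, for every Lipschitz $f$,

$$\partial G_f(x)\subset A^*\int_Y\partial_Cf(Ax+y)\cap\big(\nabla_\nu f_x(y)+V(y)^\perp\big)\,d\nu(y). \tag{1.5}$$

The constraint in (1.2) can be imposed on the same selection, so the resulting estimate always implies (1.2).

The second part contains three converse results.

- **An exact formula.** Fix $A$, $\nu$ and a convex body $K$. For a residual set of the functions $f$ with subgradients in $K$, (1.5) is an equality at every $x$ (Theorem 4.1).
- **Smooth approximation.** In finite dimensions, for every $f$ and $\nu$, the right-hand side of (1.5) is exactly the set of limits of gradients produced by consistent smoothings of $f$ (Theorem 4.2).
- **Optimality for each integrand.** If $g$ is Lipschitz on $\mathbb R^n\times\mathbb R^d$ and $\mu$ has a density, the refined estimate is the only restriction that the values and Clarke subdifferentials of $g$ over $x$ place on $\partial_CG(x)$ (Theorem 5.1).

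For instance, if $\mu$ has a density, then for a typical $1$-Lipschitz function $g$ on $\mathbb R^n\times\mathbb R^d$ and for all $x$,

$$\partial G(x)=\Big(\int\sqrt{1-\|\nabla_tg(x,t)\|^2}\,d\mu(t)\Big)B, \tag{1.6}$$

where $B$ is the closed unit ball. Equality does not hold for all integrands, and Theorem 5.1 shows that no formula in the data used there can.

The tangent calculus is not new in finite dimensions. It goes back to Bouchitté, Champion and Jimenez [4], Alberti and Marchese [2], and Alberti, Bate and Marchese [1]. That the normal part of a gradient can be prescribed is known from Lusin-type theorems such as [9]. We prove the versions that we need, in Hilbert space and under convex constraints. The category argument follows Fort [13] and Borwein, Moors and Wang [3]; the case $\nu=\delta_0$, $A=I$ of Theorem 4.1 is the generic maximality of subdifferentials studied in [3].

Section 2 collects the definitions and the tangent calculus. Section 3 proves the Leibniz rule, Section 4 the exact formula and its consequences, and Section 5 the optimality theorem.

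## 2. Preliminaries

The data $X,Y,A,\nu$ are as in (1.4). The closed unit ball of any space is denoted by $B$. The Aumann integral of a set-valued mapping is the set of Bochner integrals of its integrable selections.

**Definition 2.1.** (See [7,15].) Let $H$ be Lipschitz on a separable Hilbert space. The *Fréchet subdifferential* $\hat\partial H(x)$ consists of all $z$ with
$$H(x')\ge H(x)+\langle z,x'-x\rangle-o(\|x'-x\|).$$
The *limiting subdifferential* $\partial H(x)$ consists of the weak limits of sequences $z_k\in\hat\partial H(x_k)$ with $x_k\to x$. The *Clarke subdifferential* $\partial_CH(x)$ is the closed convex set with support function
$$H^\circ(x;v)=\limsup_{x'\to x,\ \tau\downarrow0}\frac{H(x'+\tau v)-H(x')}{\tau}.$$

We use the following standard facts from [7, Chapter 2] and [15, Chapter 3]. The function $H^\circ$ is jointly upper semicontinuous, $\partial H(x)\ne\emptyset$, and $\partial_CH(x)=\overline{\operatorname{co}}\,\partial H(x)$. The limiting subdifferential obeys the sum rule for Lipschitz functions. If $P$ is the orthogonal projection onto a finite-dimensional subspace $X_0$, then

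$$\partial(H|_{X_0})(0)\subset P\,\partial H(0). \tag{2.1}$$

In finite dimensions, $\partial_CH(x)$ is the convex hull of the limits of gradients at points tending to $x$ outside any prescribed null set.

Let $\lambda$ be a finite measure. If uniformly bounded fields $\eta_k$ converge weakly to $\eta$ in $L^2(\lambda;Y)$, then Fatou's lemma gives, for each $e\in Y$,

$$\langle\eta(y),e\rangle\le\limsup_k\,\langle\eta_k(y),e\rangle\qquad\lambda\text{-a.e.} \tag{2.2}$$

Let $\mathcal S$ be the space of Lipschitz $C^1$ functions on $Y$. A $Y$-valued Borel measure $T$ of finite variation is *normal* if there is a finite signed measure $m$ such that

$$\int\langle\nabla\phi,dT\rangle=\int\phi\,dm \tag{2.3}$$

for all $\phi\in\mathcal S$ with bounded support. We write $T=\tau_T\nu+T^s$ for its Lebesgue decomposition with respect to $\nu$.

**Definition 2.2.** Take the closed linear span in $L^2(\nu;Y)$ of the fields $1_E\tau_T$, where $T$ is normal and $\tau_T$ is bounded on the Borel set $E$. This subspace is invariant under multiplication by indicator functions. It is therefore the space of $L^2$ sections of a measurable field of closed subspaces $V(y)\subset Y$, unique up to null sets (see [14]). We call $V$ the *tangent bundle* of $\nu$. The orthogonal projection onto $V(y)$ is denoted by $\pi_y$, or simply by $\pi$.

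By construction, $\tau_T(y)\in V(y)$ for $\nu$-a.e. $y$ whenever $T$ is normal. The next theorem is used only to interpret Corollaries 4.2 and 4.3 in finite dimensions.

**Theorem 2.1.** (See [2,10].) *Let $Y=\mathbb R^N$. Then $V$ is the decomposability bundle of $\nu$. It equals $\{0\}$ almost everywhere if and only if $\nu$ is concentrated on a purely $1$-unrectifiable set. It equals $\mathbb R^N$ almost everywhere if and only if $\nu$ is absolutely continuous.*

Choose finite-rank orthogonal projections $P_k$ on $Y$ that converge strongly to $I$, with $P_k=I$ if $\dim Y<\infty$. Let $\varrho_k$ be a smooth probability density on $P_kY$ supported in $k^{-1}B$. For Lipschitz $f$ put
$$f^k(y)=\int_{P_kY}f(P_ky+w)\varrho_k(w)\,dw.$$
These functions belong to $\mathcal S$, are equi-Lipschitz, and converge pointwise to $f$. Since $\langle\nabla f^k(y),e\rangle\le\sup_{\|w\|\le1/k}f^\circ(P_ky+w;P_ke)$, we have

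$$\limsup_k\,\langle\nabla f^k(y),e\rangle\le f^\circ(y;e). \tag{2.4}$$

**Lemma 2.1.** *There is a linear map $f\mapsto\nabla_\nu f$ from the Lipschitz functions to $L^2(\nu;Y)$ with the following properties.*

(i) *$\nabla_\nu\phi=\pi\nabla\phi$ for $\phi\in\mathcal S$.*

(ii) *If $f_k$ are equi-Lipschitz and $f_k\to f$ pointwise, then $\nabla_\nu f_k\to\nabla_\nu f$ weakly.*

(iii) *Let $\lambda\ge\nu$ be a finite measure and $\zeta$ a weak cluster point of $(\nabla f^k)$ in $L^2(\lambda;Y)$. Then $\zeta(y)\in\partial_Cf(y)$ $\lambda$-a.e., and $\pi\zeta=\nabla_\nu f$ $\nu$-a.e.*

(iv) *$\nabla_\nu f=0$ almost everywhere on $\{f=0\}$.*

**Proof.** Suppose that $\phi_k\in\mathcal S$ are equi-Lipschitz and tend to $0$ pointwise. Let $T$ be normal, and let $\chi\in\mathcal S$ have bounded support. By (2.3) and dominated convergence,
$$\int\chi\langle\nabla\phi_k,dT\rangle=\int\chi\phi_k\,dm-\int\phi_k\langle\nabla\chi,dT\rangle\longrightarrow0.$$
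Such functions $\chi$ are dense in $L^1(|T|)$, so the left-hand side tends to $0$ for every bounded Borel $\chi$. Take $\chi=1_{E\setminus N}$, where $N$ is a $\nu$-null set carrying $T^s$. This gives $\int_E\langle\nabla\phi_k,\tau_T\rangle\,d\nu\to0$. Hence $\pi\nabla\phi_k\to0$ weakly.

Apply this to differences of subsequences. It follows that for equi-Lipschitz $\phi_k\in\mathcal S$ converging pointwise to $f$, the fields $\pi\nabla\phi_k$ have a weak limit that depends only on $f$. Call it $\nabla_\nu f$. Linearity and (i) are clear.

Assertion (ii) follows by a diagonal argument. Indeed, pointwise convergence of equi-Lipschitz functions can be tested on a countable set, and the weak topology is metrizable on bounded subsets of $L^2(\nu;Y)$. Assertion (iii) follows from the definition of $\nabla_\nu f$ and from (2.2) and (2.4), applied to a countable dense set of vectors $e$.

For (iv), put $f_k=\max\{f-1/k,0\}+\min\{f+1/k,0\}$. This function vanishes near $\{f=0\}$, so $\nabla_\nu f_k=0$ a.e. on that set by (iii). Now use (ii). □

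In finite dimensions, $\nabla_\nu f(y)$ is the ordinary derivative of $f$ along $V(y)$ for almost every $y$; see [1,2]. We shall only need the following case.

**Example 2.1.** Let $Y=\mathbb R^n\times\mathbb R^d$, $Ax=(x,0)$ and $\nu=\delta_0\otimes\mu$, with $\mu$ absolutely continuous. If $\theta$ is a Gaussian density and $e\in\mathbb R^d$, the measure $(0,e)\,\delta_0\otimes\theta\,dt$ is normal. Hence $V\supset\{0\}\times\mathbb R^d$. Parts (i) and (iv) of Lemma 2.1, applied to the first $n$ coordinate functions, give equality.

By (iv), the function $g_x$ has the same tangential gradient as $(x',t)\mapsto g(x,t)$. Mollifying the latter, we obtain
$$\nabla_\nu g_x(0,t)=(0,\nabla_tg(x,t))\qquad\text{for $\mu$-a.e. }t.$$

**Remark 2.1.** The form (1.4) does not require any regularity in $t$. Let $g$ in (1.1) be measurable in $t$ and Lipschitz in $x\in B\subset\mathbb R^n$ with an integrable constant $\kappa(t)>0$. Replace $g$ by $(g-g(0,\cdot))/\kappa$ and $\mu$ by $\kappa\mu$.

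Fix a dense sequence in $C(B)$, and let $i_j(t)$ be the index of its first member within distance $2^{-j}$ of $g(\cdot,t)$. With an orthonormal family $(e_{j,i})$ in $\ell^2$, put $b(t)=\sum_{j\ge1}2^{-j}e_{j,i_j(t)}$. Then
$$\|g(\cdot,t)-g(\cdot,s)\|_\infty\le4\|b(t)-b(s)\|.$$
Hence $f(x,b(t))=g(x,t)$ extends to a Lipschitz function on $\mathbb R^n\times\ell^2$. If $\nu$ is the image of $\mu$ under $t\mapsto(0,b(t))$, then $G-G(0)=G_f$ on $B$.

## 3. A Leibniz rule for an arbitrary measure

For Lipschitz $f$ and $x\in X$, define
$$\Sigma_f(x,y)=\{p\in\partial_Cf(Ax+y)\mid\pi_yp=\nabla_\nu f_x(y)\},\qquad Z_f(x)=A^*\int_Y\Sigma_f(x,y)\,d\nu(y).$$
We also write $f^{[y]}(x)=f(Ax+y)$.

**Theorem 3.1.** *Let $f:Y\to\mathbb R$ be Lipschitz and $x\in X$. Every element of $\partial_CG_f(x)$ has the form $A^*\int\eta\,d\nu$, where $\eta$ is measurable and*

$$\eta(y)\in\Sigma_f(x,y),\qquad A^*\eta(y)\in\partial_Cf^{[y]}(x)\qquad\nu\text{-a.e.} \tag{3.1}$$

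*In particular, $\partial G_f(x)\subset\partial_CG_f(x)\subset Z_f(x)$.*

**Proof.** The fields satisfying (3.1) form a bounded closed convex subset of $L^2(\nu;Y)$. Its image under $\eta\mapsto A^*\int\eta\,d\nu$ is therefore convex and weakly compact. By separation, it suffices to find, for each $v\in X$, such a field with

$$\int\langle\eta,Av\rangle\,d\nu=G_f^\circ(x;v). \tag{3.2}$$

Choose $x_k\to x$ and $\tau_k\downarrow0$ such that $(G_f(x_k+\tau_kv)-G_f(x_k))/\tau_k\to G_f^\circ(x;v)$. Let $(v_i)$ be dense in the unit ball of $X$. For $s=(s_0,\dots,s_k)\in[0,1]^{k+1}$ put
$$\xi_k(s)=x_k+s_0\tau_kv+\frac{\tau_k}{k^2}\sum_{i=1}^ks_iv_i,\qquad\psi_k(y)=\int_{[0,1]^{k+1}}f(A\xi_k(s)+y)\,ds.$$
Then $\xi_k(s)\to x$ uniformly in $s$. The functions $\psi_k$ are equi-Lipschitz and converge to $f_x$. Since $\psi_k^\circ(y;e)\le\sup_sf^\circ(A\xi_k(s)+y;e)$, we have

$$\limsup_k\psi_k^\circ(y;e)\le f^\circ(Ax+y;e). \tag{3.3}$$

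By Lemma 2.1(iii), there are selections $\eta_k$ of $\partial_C\psi_k$ with $\pi\eta_k=\nabla_\nu\psi_k$. Passing to a subsequence, let $\eta_k\to\eta$ weakly. Lemma 2.1(ii) gives $\pi\eta=\nabla_\nu f_x$. Together with (2.2) and (3.3), this shows that $\eta(y)\in\Sigma_f(x,y)$ a.e.

Integration in $s_i$ shows that $\psi_k$ has a continuous directional derivative along $Av_i$ for $1\le i\le k$. At $y$, this derivative is a mean of difference quotients of $f^{[y]}$ in the direction $v_i$, with step $\tau_k/k^2$ and with base points of the form $\xi_k(s)$. Since the derivative is continuous, it equals $\langle p,Av_i\rangle$ for every $p\in\partial_C\psi_k(y)$. Consequently,
$$\limsup_k\,\langle\eta_k(y),Av_i\rangle\le(f^{[y]})^\circ(x;v_i).$$
By (2.2), the second condition in (3.1) holds.

The same reasoning for $s_0$ gives, uniformly for almost all $y$,
$$\langle\eta_k(y),Av\rangle=\frac{f^{[y]}(x_k+\tau_kv)-f^{[y]}(x_k)}{\tau_k}+O(1/k).$$
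Integrating and letting $k\to\infty$, we obtain (3.2). □

From now on, the integral (1.1) of a Lipschitz function $g$ is normalized as in (1.4). Theorem 3.1 and Example 2.1 give a rule that involves only classical objects.

**Corollary 3.1.** *Let $g$ be Lipschitz on $\mathbb R^n\times\mathbb R^d$, and let $\mu$ be a finite absolutely continuous measure on $\mathbb R^d$. Then, for every $x$,*

$$\partial G(x)\subset\partial_CG(x)\subset\int\big\{p\in\partial_Cg(\cdot,t)(x)\ \big|\ (p,\nabla_tg(x,t))\in\partial_Cg(x,t)\big\}\,d\mu(t). \tag{3.4}$$

**Example 3.1.** Let $X=Y=\mathbb R$, $A=I$, and let $\nu$ be Lebesgue measure on $[a,b]$. Then $\Sigma_f(0,y)=\{f'(y)\}$ a.e., so
$$Z_f(0)=\{f(b)-f(a)\}$$
for every Lipschitz $f$. Thus slicing turns (1.3) into an identity. For the function of [6, Example 3.1], which has $\partial f\equiv[0,1]$, the right-hand side of (1.3) is the whole interval $[0,b-a]$.

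Chieu showed that the Lebesgue–Aumann integrals of $\partial f$ and $\partial_Cf$ coincide [6, (4.2)]. The next example shows that this is no longer true after slicing, and that $\partial_Cg(x,t)$ cannot be replaced by $\partial g(x,t)$ in (3.4).

**Example 3.2.** Let $\psi(x,t)=\max\{0,\min\{x-|t|,1-x\}\}$. Its graph is a pyramid over the triangle with vertices $(0,0)$ and $(1,\pm1)$. All its Fréchet subgradients lie in the union $\mathcal T$ of the three segments joining the origin to $(1,1)$, $(1,-1)$ and $(-1,0)$. With $r_k=3^{-k}$, put
$$g(x,t)=\sum_{k\ge1}\sum_{j\in\mathbb Z}r_k\,\psi(x/r_k-1,\ t/r_k-3j).$$
The summands have disjoint supports. Since $g$ vanishes for $x\le0$ and for $x=r_k$, we have $\hat\partial g(0,t)\subset\{0\}$. Therefore $\partial g(0,t)\subset\mathcal T$, and
$$\{p\mid(p,\nabla_tg(0,t))\in\partial g(0,t)\}\subset[-1,0].$$
Let $\mu$ be Lebesgue measure on $[0,1]$. Then $G(r_k(1+s))=r_ks^2/3$ for $0\le s\le1/2$, so $1/3\in\partial G(0)$.

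**Example 3.3.** The inclusion in Theorem 3.1 can be strict. Let $f(y)=\operatorname{dist}(y,2\mathbb Z)$, $A=I$ and $\nu=\delta_0+\delta_1$. Then $G_f=0$, while $V=\{0\}$ and $Z_f(0)=[-2,2]$.

## 4. An exact formula for the limiting subdifferential

Let $K\subset Y$ be a *convex body*, that is, a bounded closed convex set with nonempty interior. Let $\sigma_K$ be its support function, and put
$$\operatorname{Lip}_K=\{f:Y\to\mathbb R\mid f(y')-f(y)\le\sigma_K(y'-y)\text{ for all }y,y'\}.$$
These are the Lipschitz functions whose Clarke subgradients all lie in $K$. The metric $d(f,h)=\min\{1,\sup|f-h|\}$ on $\operatorname{Lip}_K$ is complete. For $f\in\operatorname{Lip}_K$ define
$$Z_f^K(x)=A^*\int_YK\cap\big(\nabla_\nu f_x(y)+V(y)^\perp\big)\,d\nu(y).$$
Clearly $Z_f(x)\subset Z_f^K(x)$.

**Theorem 4.1.** *Fix $A$, $\nu$ and a convex body $K$.*

(i) *There is a residual set of functions $f\in(\operatorname{Lip}_K,d)$ such that, for every $x\in X$,*

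$$\partial G_f(x)=\partial_CG_f(x)=Z_f(x)=Z_f^K(x). \tag{4.1}$$

(ii) *For each fixed $x$, the functions satisfying (4.1) at $x$ are also residual for the stronger complete metric*
$$d_x(f,h)=d(f,h)+\|\nabla_\nu f_x-\nabla_\nu h_x\|_{L^1(\nu)}.$$

The proof uses two lemmas. The first says that the tangential gradient is the only obstruction to prescribing the gradient of a smooth approximation along $\nu$.

**Lemma 4.1.** *Let $f$ be Lipschitz and $Q\subset Y$ compact. Let $\Gamma:Q\rightrightarrows Y$ be a bounded convex-valued mapping such that $\partial_Cf(y)\subset\Gamma(y)$ on $Q$ and each set $\{y\in Q\mid p\in\Gamma(y)\}$ is open in $Q$. Let $\eta$ be measurable, with $\eta(y)\in\Gamma(y)$ and $\pi\eta=\nabla_\nu f$ $\nu$-a.e. on $Q$. Then for every $\varepsilon>0$ there is $\phi\in\mathcal S$ such that*
$$|\phi-f|<\varepsilon\ \text{ and }\ \operatorname{dist}(\nabla\phi,\Gamma)<\varepsilon\ \text{ on }Q,\qquad\int_Q\|\nabla\phi-\eta\|\,d\nu<\varepsilon.$$

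**Proof.** We first show that, for any finite measure $\lambda$ on $Q$, every $\lambda$-a.e. measurable selection $\zeta$ of $\Gamma$ is an $L^1(\lambda)$ limit of continuous selections.

Given $\delta>0$, choose a compact set $E$ with $\lambda(Q\setminus E)<\delta$ on which $\zeta$ is a continuous selection. Put $p_y=\zeta(y)$ for $y\in E$, and take any $p_y\in\Gamma(y)$ otherwise. Each $y$ has a neighborhood $U_y$ on which $p_y\in\Gamma(\cdot)$. We may require $\|\zeta-p_y\|<\delta$ on $U_y\cap E$, taking $U_y$ disjoint from $E$ when $y\notin E$. A finite partition of unity combines the vectors $p_y$ into a continuous selection that is within $\delta$ of $\zeta$ on $E$. Since $\Gamma$ is bounded, the assertion follows.

In the space $C(Q)\times C(Q;Y)$ consider
$$\mathcal L=\{(\phi,\nabla\phi)|_Q\mid\phi\in\mathcal S\},$$
$$\mathcal O=\Big\{(f|_Q,\xi)\ \Big|\ \xi\text{ is a continuous selection of }\Gamma,\ \int_Q\|\xi-\eta\|\,d\nu<\varepsilon/2\Big\}.$$
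The first set is a subspace, and the second is nonempty and convex. It suffices to prove that their distance is zero.

Suppose not. The Hahn–Banach and Riesz theorems then give a signed measure $m$ on $Q$, a $Y$-valued measure $T$ of finite variation on $Q$, and $c>0$ such that (2.3) holds for all $\phi\in\mathcal S$ and

$$\int\langle\xi,dT\rangle\le\int f\,dm-c\qquad\text{whenever }(f|_Q,\xi)\in\mathcal O. \tag{4.2}$$

In particular $T$ is normal, so $\tau_T\in V$ a.e.

Put $\lambda=\nu+|T|$ and take $\zeta$ as in Lemma 2.1(iii). Passing to the limit in (2.3) with $\phi=f^k$ gives $\int\langle\zeta,dT\rangle=\int f\,dm$. Let $N$ be a $\nu$-null set carrying $T^s$. Define $\zeta'=\zeta$ on $N$ and $\zeta'=\eta$ off $N$. This is a $\lambda$-a.e. selection of $\Gamma$ on $Q$. Since $\pi\eta=\pi\zeta$, we have $\langle\eta-\zeta,\tau_T\rangle=0$ $\nu$-a.e., and hence
$$\int\langle\zeta',dT\rangle=\int f\,dm.$$
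Choose continuous selections $\xi_j\to\zeta'$ in $L^1(\lambda|_Q)$. Since $\zeta'=\eta$ $\nu$-a.e., the pair $(f|_Q,\xi_j)$ lies in $\mathcal O$ for large $j$. Letting $j\to\infty$ contradicts (4.2). □

**Lemma 4.2.** *Let $f\in\operatorname{Lip}_K$, $x\in X$ and $z\in Z_f^K(x)$. Let $P$ be a finite-rank orthogonal projection on $X$, and let $\delta>0$. There are $h\in\operatorname{Lip}_K$ and $z'\in\partial G_h(x)$ such that $d_x(f,h)<\delta$ and $\|P(z'-z)\|<\delta$.*

**Proof.** After translating $f$ and subtracting a linear function, we may assume that $x=0$ and $cB\subset K\subset LB$ with $c>0$. Write $z=A^*\int\eta\,d\nu$, where $\eta\in K$ and $\pi\eta=\nabla_\nu f$ a.e.

Fix $\theta>0$ and a nonempty compact set $E$ with $\nu(Y\setminus E)<\theta$. Put $X_0=PX$ and
$$Q=\overline{\operatorname{co}}\,\big(E+A(B\cap X_0)\big).$$
This set is compact. Apply Lemma 4.1 with $\Gamma\equiv K$ and a sufficiently small $\varepsilon$, and divide the resulting function by $1+\varepsilon/c$. Since $K+\varepsilon B\subset(1+\varepsilon/c)K$, we obtain $\phi\in\mathcal S$ with
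$$\nabla\phi\in K\ \text{ and }\ |\phi-f|<\theta\ \text{ on }Q,\qquad\int_Q\|\nabla\phi-\eta\|\,d\nu<\theta.$$

Because $Q$ is convex, the function $\tilde\phi(y)=\min_{q\in Q}\{\phi(q)+\sigma_K(y-q)\}$ agrees with $\phi$ on $Q$. It belongs to $\operatorname{Lip}_K$, and so does
$$h=\max\{f-\theta,\ \min\{\tilde\phi,f+\theta\}\}.$$
We have $|h-f|\le\theta$ everywhere and $h=\phi$ on $Q$. By Lemma 2.1(iv), $\nabla_\nu h=\pi\nabla\phi$ a.e. on $Q$. Hence
$$\|\nabla_\nu h-\nabla_\nu f\|_{L^1(\nu)}\le(1+2L)\theta.$$

On $B\cap X_0$, the function $G_h$ is the sum of the $C^1$ function $\int_E\phi(A\,\cdot+y)\,d\nu(y)$ and a function with Lipschitz constant at most $L\|A\|\theta$. Every element of the nonempty set $\partial(G_h|_{X_0})(0)$ is therefore within $(1+2L)\|A\|\theta$ of $Pz$. By (2.1), such an element equals $Pz'$ for some $z'\in\partial G_h(0)$. Taking $\theta$ small completes the proof. □

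**Proof of Theorem 4.1.** All the functions $G_f$, $f\in\operatorname{Lip}_K$, have the Lipschitz constant $R=\|A\|\,\nu(Y)\sup_{p\in K}\|p\|$. Give $X\times RB$ the product of the norm topology and the weak topology. This space is separable and metrizable. In it, the graph of $\partial G_f$ is the closure of the graph of $\hat\partial G_f$. For $W$ in a countable base put
$$\mathcal U_W=\{f\in\operatorname{Lip}_K\mid\operatorname{gph}\partial G_f\cap W\ne\emptyset\}.$$

We claim that $\mathcal U_W$ is $d$-open. If $f\in\mathcal U_W$, then $W$ contains a pair $(x,z)$ with $z\in\hat\partial G_f(x)$. Given $\varepsilon>0$, choose $r\in(0,\varepsilon)$ such that
$$G_f(x')\ge G_f(x)+\langle z,x'-x\rangle-\varepsilon r\qquad\text{on }x+rB.$$
If $h$ is sufficiently close to $f$, then $|G_h-G_f|\le\varepsilon r$. So $x$ minimizes $G_h-\langle z,\cdot\rangle$ on $x+rB$ up to an error $3\varepsilon r$. Ekeland's principle gives $x''\in x+(r/2)B$ that locally minimizes $G_h-\langle z,\cdot\rangle+6\varepsilon\|\cdot-x''\|$. By the sum rule, $\partial G_h(x'')$ meets $z+6\varepsilon B$. For small $\varepsilon$ this shows that $h\in\mathcal U_W$, which proves the claim.

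The boundary of an open set is nowhere dense. Hence the functions that lie on the boundary of no $\mathcal U_W$ form a residual set. Let $f$ be such a function, and let $x\in X$ and $z\in Z_f^K(x)$ be arbitrary.

If $(x,z)\in W$, Lemma 4.2 shows that $f$ lies in the closure of $\mathcal U_W$. It follows that $f\in\mathcal U_W$. Since $\operatorname{gph}\partial G_f$ is closed, $z\in\partial G_f(x)$. Thus $Z_f^K(x)\subset\partial G_f(x)$, and Theorem 3.1 gives (4.1). This proves (i).

The metric $d_x$ is complete by Lemma 2.1(ii). The sets $\mathcal U_W$ are $d_x$-open, and Lemma 4.2 provides approximation in $d_x$. The same argument, restricted to pairs $(x,z)$ with the given $x$, proves (ii). □

We now take $K=B$ and call a property *typical* if it holds on a residual subset of $(\operatorname{Lip}_B,d)$.

**Corollary 4.1.** *For every $1$-Lipschitz $f$ and all $x,v\in X$,*

$$\max_{z\in\partial G_f(x)}\langle z,v\rangle\le\int\Big[\langle\nabla_\nu f_x,Av\rangle+\sqrt{1-\|\nabla_\nu f_x\|^2}\ \operatorname{dist}(Av,V)\Big]d\nu. \tag{4.3}$$

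*For typical $f$, all the sets $\partial G_f(x)$ are convex and equality holds for all $x,v$.*

**Proof.** For $a\in B\cap V(y)$,
$$B\cap(a+V(y)^\perp)=a+\sqrt{1-\|a\|^2}\,\big(B\cap V(y)^\perp\big).$$
The right-hand side of (4.3) is therefore the support function of $Z_f^B(x)$. Apply Theorems 3.1 and 4.1(i). □

By Example 2.1, this proves (1.6). It also measures exactly how much nonsmoothness can survive integration.

**Corollary 4.2.** *For all $x,v\in X$,*

$$\sup_{f\in\operatorname{Lip}_B}\operatorname{diam}\,\langle\partial G_f(x),v\rangle=2\int_Y\operatorname{dist}(Av,V(y))\,d\nu(y). \tag{4.4}$$

*Consequently, $\partial G_f(x)$ is a singleton for every Lipschitz $f$ if and only if $AX\subset V(y)$ for $\nu$-a.e. $y$. If $X$ and $Y$ are finite-dimensional and $A$ is onto, then $G_f$ is $C^1$ for every Lipschitz $f$ if and only if $\nu$ is absolutely continuous.*

**Proof.** Adding (4.3) for $v$ and $-v$ gives the inequality "$\le$". By Theorem 4.1(ii), there are functions satisfying (4.1) at $x$ that are arbitrarily $d_x$-close to $0$. For them the diameter equals
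$$2\int\sqrt{1-\|\nabla_\nu f_x\|^2}\,\operatorname{dist}(Av,V)\,d\nu,$$
and $\nabla_\nu f_x$ is arbitrarily small in $L^1(\nu)$. This proves (4.4).

The second assertion follows by letting $v$ run through a countable dense set. In finite dimensions, a Lipschitz function is $C^1$ exactly when all its Clarke subdifferentials are singletons. So the last assertion follows from Theorem 2.1. □

**Corollary 4.3.** *Let $X=Y=\mathbb R^N$ and $A=I$. For a typical $1$-Lipschitz $f$, the unsliced formula*
$$\partial G_f(x)=\int\partial f(x+y)\,d\nu(y)$$
*holds at every $x$ if $\nu$ is concentrated on a purely $1$-unrectifiable set. For any other $\nu$ it holds at no $x$.*

**Proof.** Theorem 4.1(i) for the measure $\delta_0$ shows that $\partial f\equiv B$ for typical $f$. The right-hand side is then $\nu(Y)B$. If $V=\{0\}$ a.e., Corollary 4.1 gives equality. Otherwise some unit vector $v$ satisfies $\int\operatorname{dist}(v,V)\,d\nu<\nu(Y)$, and (4.4) excludes equality at every $x$. Now apply Theorem 2.1. □

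In finite dimensions the set $Z_f(x)$ has an exact meaning even when $f$ is not typical. Call an equi-Lipschitz sequence $(f_k)\subset\mathcal S$ a *consistent smoothing* of $f$ if $f_k\to f$ pointwise and, whenever $y_k\to y$, all cluster points of $\nabla f_k(y_k)$ lie in $\partial_Cf(y)$. This is the gradient consistency used in smoothing methods; see, for example, [5].

**Theorem 4.2.** *Let $X,Y$ be finite-dimensional and $f$ Lipschitz. Then $z\in Z_f(x)$ if and only if $z=\lim\nabla G_{f_k}(x_k)$ for some consistent smoothing $(f_k)$ of $f$ and some $x_k\to x$.*

**Proof.** Suppose that $z$ is such a limit. Let $\eta$ be a weak cluster point of $\nabla f_k(Ax_k+\cdot)$ in $L^2(\nu;Y)$. Then $z=A^*\int\eta\,d\nu$. By (2.2) and Lemma 2.1(i), (ii), $\eta$ is a selection of $\Sigma_f(x,\cdot)$.

Conversely, we may assume that $x=0$ and $z=A^*\int\eta\,d\nu$ for such a selection. Apply Lemma 4.1 with
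$$Q=(k+1)B,\qquad\varepsilon=1/k,\qquad\Gamma(y)=\operatorname{co}\bigcup_{\|y'-y\|<1/k}\partial_Cf(y'),$$
and call the resulting function $\phi_k$. Take a smooth $\chi_k$ with values in $[0,1]$, supported in $Q$, equal to $1$ on $kB$, and with $\|\nabla\chi_k\|\le2$. Put $f_k=\chi_k\phi_k+(1-\chi_k)f^k$.

Since $\phi_k-f^k=O(1/k)$ on $Q$, these functions are equi-Lipschitz. They form a consistent smoothing because $\partial_Cf$ is upper semicontinuous with compact convex values. Finally, $\nabla f_k\to\eta$ in $L^1(\nu)$, so $\nabla G_{f_k}(0)\to z$. □

## 5. Optimality for measures with a density

Let $g$ be Lipschitz on $\mathbb R^n\times\mathbb R^d$, let $\mu$ be finite and absolutely continuous, and fix $\bar x$. A Lipschitz function $h$ *has the same data as $g$ over $\bar x$* if $h(\bar x,\cdot)=g(\bar x,\cdot)$ and, for $\mu$-a.e. $t$,
$$\partial_Ch(\bar x,t)=\partial_Cg(\bar x,t),\qquad\partial_Ch(\cdot,t)(\bar x)=\partial_Cg(\cdot,t)(\bar x).$$
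We write $H$ for the integral (1.1) of $h$, and $Z$ for the right-hand side of (3.4) at $\bar x$. The set $Z$ depends only on the data.

**Theorem 5.1.** *Under these assumptions, for every nonempty compact connected set $\Lambda\subset Z$ there is a Lipschitz function $h$ with the same data as $g$ over $\bar x$ such that $\partial H(\bar x)=\Lambda$.*

**Proof.** Let $\bar x=0$ and let $L$ be a Lipschitz constant of $g$. Put
$$u=g(0,\cdot),\qquad C(t)=\partial_Cg(0,t),\qquad D(t)=\partial_Cg(\cdot,t)(0).$$

Since $\Lambda$ is compact and connected, there is a sequence $z_k\in\Lambda$ with cluster set $\Lambda$ and $\|z_{k+1}-z_k\|\to0$. Write $z_k=\int p_k\,d\mu$, where

$$p_k(t)\in D(t),\qquad(p_k(t),\nabla u(t))\in C(t) \tag{5.1}$$

for a.e. $t$. Choose open sets $O_k$ with $\mu(O_k)\to0$ such that every point of $\mathbb R^d$ lies in infinitely many of them. They are obtained by listing finite covers by sets of smaller and smaller measure.

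*Step 1: local models.* By the theorems of Lusin and Egorov and the $C^1$ approximation of Lipschitz functions [11, Section 6.6], there are compact sets $E_k\subset\mathbb R^d\setminus O_k$ with $\mu(\mathbb R^d\setminus E_k)\to0$, $C^1$ functions $u_k$, and $C^1$ maps $\tilde p_k$ with $\|\tilde p_k\|\le L$, having the following properties.

- On $E_k$, (5.1) holds, $\|\tilde p_k-p_k\|\le1/k$, $u_k=u$ and $\nabla u_k=\nabla u$.
- With $d_k=\operatorname{dist}(\cdot,E_k)$, we have $u_k-u=o(d_k)$ uniformly as $d_k\to0$.

Let $b_k(s)$ equal $1$ for $s\le1$, equal $1-k^{-1}\log s$ for $1\le s\le e^k$, and equal $0$ for $s\ge e^k$. For $x\ne0$ define
$$\beta_k(x,t)=b_k\big(d_k(t)/\|x\|\big),\qquad m_k(x,t)=u_k(t)+\langle\tilde p_k(t),x\rangle,\qquad h_k=g+\beta_k(m_k-g).$$
Then $\|\nabla\beta_k\|\le2/(k\|x\|)$ a.e.

Choose $\rho_k\in(0,e^{-k}/k)$ so small that

$$\mu\{0<d_k<e^k\rho_k\}<2^{-k}, \tag{5.2}$$

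and that, whenever $0<\|x\|<\rho_k$ and $d_k(t)\le e^k\|x\|$,

$$|m_k-g|(x,t)\le(2L+1)\|x\|,\qquad\operatorname{dist}\big(\nabla m_k(x,t),C(t_0)\big)\le2/k. \tag{5.3}$$

Here $t_0$ is a point of $E_k$ nearest to $t$, so $\|t-t_0\|\le1/k$. The second inequality can be achieved because $m_k$ is $C^1$ and $\nabla m_k(0,t_0)=(\tilde p_k(t_0),\nabla u(t_0))$.

*Step 2: gluing.* Choose $a_k>0$ recursively with $e^ka_k<\rho_k$ and $e^{k+1}a_{k+1}<a_k$. A further smallness condition on $a_{k+1}$, given $a_k$, is imposed in Step 3. Put $\theta_k(x)=b_k(\|x\|/a_k)$ and $\alpha_k=\theta_k-\theta_{k+1}$. Define $h(0,\cdot)=u$ and
$$h=g+\sum_{k\ge1}\alpha_k\beta_k(m_k-g)\qquad\text{for }x\ne0.$$

On the shell $S_k=\{a_{k+1}\le\|x\|\le a_k\}$, only $\alpha_k$ and $\alpha_{k+1}$ can be nonzero. Their sum is $1$, and their gradients have norm at most $1/(k\|x\|)$. Hence, by (5.3), at a.e. point of $S_k\times\mathbb R^d$,

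$$\nabla h=\Big(1-\sum_{j=k}^{k+1}\alpha_j\beta_j\Big)\nabla g+\sum_{j=k}^{k+1}\alpha_j\beta_j\nabla m_j+O(1/k). \tag{5.4}$$

Also $|h-g|\le(2L+1)\|x\|$. Thus $h$ is continuous, and it is locally Lipschitz with bounded gradient off $\{x=0\}$. So $h$ is Lipschitz.

By (5.3), (5.4), the gradient formula for $\partial_C$, and the upper semicontinuity and convexity of $\partial_Cg$, we get $\partial_Ch(0,t)\subset C(t)$ for every $t$.

By (5.2) and the Borel–Cantelli lemma, a.e. $t$ satisfies one of two alternatives for each large $k$. Either $\alpha_k\beta_k(\cdot,t)\equiv0$, or $t\in E_k$. In the second case $\beta_k(\cdot,t)\equiv1$, and $\nabla_xm_k(\cdot,t)=\tilde p_k(t)$ is within $1/k$ of $D(t)$. The analogue of (5.4) for $h(\cdot,t)$ then gives $\partial_Ch(\cdot,t)(0)\subset D(t)$.

*Step 3: the reverse inclusions.* On the annulus $R_k=\{e^{k+1}a_{k+1}<\|x\|<a_k\}$ we have $h=h_k$. If $t\in O_k$, then $d_k(t)>0$, so $h_k=g$ near $(0,t)$. Let $(w_i)$ and $(v_i)$ be dense in $\mathbb R^{n+d}$ and $\mathbb R^n$. Consider the quantities
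$$\operatorname*{ess\,sup}_{x\in R_k,\ \|t'-t\|<1/k}\langle\nabla h_k(x,t'),w_i\rangle,\qquad\operatorname*{ess\,sup}_{x\in R_k}\,\langle\nabla_xh_k(x,t),v_i\rangle.$$
They are lower semicontinuous in $t$, being suprema of difference quotients. For $t\in O_k$, as $a_{k+1}\downarrow0$ they increase to limits that are at least $g^\circ((0,t);w_i)$ and $g(\cdot,t)^\circ(0;v_i)$, respectively.

Choose $a_{k+1}$ so small that, for all $i\le k$, they exceed these two numbers minus $1/k$ for all $t\in O_k$ outside a set of $\mu$-measure less than $2^{-k}$. Almost every $t$ lies in infinitely many $O_k$ and in only finitely many of the exceptional sets. For such $t$, we obtain $\partial_Ch(0,t)\supset C(t)$ and $\partial_Ch(\cdot,t)(0)\supset D(t)$. Thus $h$ has the same data as $g$.

*Step 4: the subdifferential of $H$.* For $t\in E_k\cap E_{k+1}$ and a.e. $x\in S_k$,
$$\nabla_xh(x,t)=\alpha_k(x)p_k(t)+\alpha_{k+1}(x)p_{k+1}(t)+O(1/k).$$
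The measure of the remaining set of $t$ tends to $0$. Differentiating under the integral at a.e. $x$, we find
$$\nabla H=\alpha_kz_k+\alpha_{k+1}z_{k+1}+o(1)=z_k+o(1)$$
uniformly a.e. on $S_k$. Therefore $\emptyset\ne\partial H(x)\subset z_k+o(1)B$ for all $x\in S_k$. It follows that $\partial H(0)=\Lambda\cup\hat\partial H(0)$.

Since $a_{k+1}/a_k\to0$, integration along rays gives
$$H(x)-H(0)=\langle z_k,x\rangle+o(a_k)\qquad\text{uniformly for }\|x\|=a_k.$$
If $z\in\hat\partial H(0)$, then $\langle z_k-z,x\rangle\ge-o(a_k)$ on this whole sphere. Hence $z_k\to z$, and so $z\in\Lambda$. Thus $\partial H(0)=\Lambda$. □

**Corollary 5.1.** *Let $g$ be Lipschitz on $\mathbb R^n\times\mathbb R^d$, and let $\mu$ be finite and absolutely continuous. As $h$ runs through the Lipschitz integrands with the same data as $g$ over $\bar x$, the sets $\partial_CH(\bar x)$ are exactly the nonempty compact convex subsets of $Z$. The data determine $\partial G(\bar x)$ if and only if $Z$ is a singleton. In that case $G$ is strictly differentiable at $\bar x$ and $\partial G(\bar x)=Z$.*

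**Proof.** Corollary 3.1 gives $\partial_CH(\bar x)\subset Z$ for every such $h$. Theorem 5.1 realizes each nonempty compact convex subset of $Z$, and in particular each single point of $Z$. A Lipschitz function on $\mathbb R^n$ whose Clarke subdifferential at $\bar x$ is a singleton is strictly differentiable there [7, Proposition 2.2.4]. □
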